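# A Sharp First-Derivative Test for Most Initial Points of Frozen Newton-Type Iterations on Complex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local theorems for $q$-step Newton-type methods provide a small ball around an unknown solution. We study all initial points at once, for a complex polynomial $f$ of degree $d$ and an unlimited number of substeps with frozen derivatives. Let $E$ be the set of initial points from which the substeps do not converge to a zero. We prove that $\int_E|f'/f|^2\,dA\le Cd\log^2d$, which is optimal up to the logarithmic factor. If the zeros lie in the unit disc, the length of the first Newton step is a sharp test for most initial points. Namely, for fixed $K\ge1$ and large $d$, the largest possible area of $\{x\in E:|f(x)/f'(x)|\le e^{-K\sqrt{\log d}}\}$ lies between $e^{-CK^2}$ and $Ce^{-cK^2}$. For initial points of modulus less than 2, the upper bound also holds for a modified $q$-step method of polynomial cost.

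***Keywords*:** multi-step method, simplified Newton method, global convergence, polynomial vector field, Cauchy transform

## 1. Introduction

A cheap way to raise the order of Newton's method for an equation

$$F(x)=0 \tag{1}$$

is to reuse derivatives over several substeps. Argyros and George [1], following Xiao and Yin [16], analyzed such $q$-step methods in Banach spaces. Their aim was to recognize good initial points from information on the first derivative alone. Their theorem gives a ball about the solution, and says nothing about points outside it.

We take up this question globally when $F=f$ is a polynomial in one complex variable. For $a\in[0,1]$ and $q\in\mathbb N$, consider

$$
\begin{aligned}
y_n&=x_n-\frac{f(x_n)}{f'(x_n)},\qquad \varphi(x_n)=\frac{1-a}{f'(x_n)}+\frac{a}{f'(y_n)},\\
z_n^{(0)}&=y_n,\qquad z_n^{(j+1)}=z_n^{(j)}-\varphi(x_n)f(z_n^{(j)}),\qquad x_{n+1}=z_n^{(q)}.
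\end{aligned}\tag{2}
$$

For $a=1/2$ this is the method of [1] with the Newton point as predictor. For $a=0$ it is the method of Traub and Shamanskii [11, 15]. Letting $q\to\infty$ in the first cycle gives the *frozen iteration*

$$z_0=x-f(x)/f'(x),\qquad z_{j+1}=z_j-\varphi(x)f(z_j), \tag{3}$$

which for $a=0$ is the simplified Newton method. Let $E$ be the set of $x$ for which (3) is undefined or does not converge to a zero of $f$. If the zeros are simple and $x_0\notin E$, then (2) converges with order at least $q+2$ for all large $q$ (Remark 2.9).

The classical tests for an initial point require a Lipschitz bound for $f'$ (Kantorovich [8]) or all derivatives at the point (Smale [13]). McMullen [10] showed that no purely iterative rational algorithm is generally convergent in degree at least four. Newton's method has small universal sets of starting points outside a disc containing the zeros [2, 6], but their construction uses special properties of the Newton map. See [4] for work toward these properties for Traub's method. Path-lifting methods converge from most initial points [9, 12], but they control the step size.

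We show that the undamped iteration (3) converges from most points where the single number $|f(x)/f'(x)|$ is small. For zeros in the unit disc and $d\to\infty$, the critical size is $\exp(-\Theta(\sqrt{\log d}))$, which exceeds every negative power of $d$. In the same setting, the whole set $E$ has area at most $\pi+o(1)$. In contrast, Newton's method fails on a set of infinite area whenever it has an extraneous attracting cycle, since the basin of the cycle accumulates at the repelling fixed point $\infty$. We know of no earlier bounds of this kind.

We view (3) as Euler's method for $\dot z=-\varphi f(z)$. The comparison of maps with polynomial vector fields, away from homoclinic directions, comes from Douady, Estrada and Sentenac [5] and Buff and Tan Lei [3]. We use Tahar's count of those directions [14]. Measuring a point by the radius of an inverse branch follows [9, 12]. The count of thin channels in Lemma 2.8 adapts an idea of Jones and Makarov [7] on harmonic measure.

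Section 2 contains the convergence analysis. The examples in Section 3 give the lower bounds and an application.

## 2. Global convergence analysis

We write $U(x,r)$ for an open disc and $|G|$ for the area of a set $G$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Put

$$N=\frac f{f'},\qquad L=\frac{f'}f,\qquad \sigma=N'=1-\frac{ff''}{f'^2},\qquad \nu(G)=\int_G|L|^2\,dA .$$

We use the following conditions.

(A₁) $f$ is a complex polynomial of degree $d\ge2$, and $a\in[0,1]$.

(A₂) All zeros of $f$ lie in $\bar U(0,1)$.

**Theorem 2.1** Under (A₁), $\nu(E)\le Cd\log^2d$. If (A₂) also holds and $d$ exceeds an absolute constant, then $|E\setminus U(0,1)|\le C(\log d)/d$.

**Theorem 2.2** For every $K\ge1$ there is $d(K)$ such that, for $d\ge d(K)$ and $a\in[0,1]$,

$$e^{-CK^2}\le\sup_f\Big|\Big\{x\in E:\ |N(x)|\le e^{-K\sqrt{\log d}}\Big\}\Big|\le Ce^{-cK^2}.$$

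The supremum is over polynomials of degree $d$ satisfying (A₂).

Thus the worst-case area of the failing points with $|N|\le\eta_d$ tends to zero if and only if $\log(1/\eta_d)/\sqrt{\log d}\to\infty$.

Iteration (3) can be very slow, so we also consider the following *doubling variant* of (2). Compute $\varphi=\varphi(x_0)$ and $x_1$ by (2). For $n=1,2,\dots$, test whether

$$|2^n\varphi f'(x_n)|\le q^{-1/2}. \tag{4}$$

If so, obtain $x_{n+1}$ from $x_n$ by $q$ substeps $z\mapsto z-2^n\varphi f(z)$. When (4) first fails, continue with (2) from then on.

**Theorem 2.3** Let $K\ge1$ and assume (A₁), (A₂), with $d$ sufficiently large in terms of $K$. Let $q=d^9$. For all $x_0\in U(0,2)$ with $|N(x_0)|\le e^{-K\sqrt{\log d}}$, except a set of area at most $Ce^{-cK^2}$, the doubling variant converges to a zero and

$$\operatorname{dist}(x_n,f^{-1}(0))\le 12\,d\,2^{-n/(d-1)}. \tag{5}$$

For these points, accuracy $\varepsilon<1$ costs $O(d^{10}\log(d/\varepsilon))$ evaluations.

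The proofs need some preparation. Method (2) commutes with affine changes of variable and is unchanged when $f$ is multiplied by a nonzero constant. We repeatedly use a standard consequence of Rouché's theorem:

(F) If $g'(z)\ne0$ and $|g'-g'(z)|\le|g'(z)|/2$ on $U(z,\rho)$, then $g$ is injective there and its image contains $U(g(z),\rho|g'(z)|/2)$.

Call $x$ *safe* if $f$ has a simple zero $\alpha$ such that $|f'(z)/f'(\alpha)-1|\le1/10$ for $|z-\alpha|\le2|x-\alpha|$. Then $\alpha$ is the zero nearest to $x$, and all points closer to $\alpha$ are safe. Starting from $x$, each substep of (2) or (3) multiplies the error by $1-(1+\theta_1)(1+\theta_2)$, where $|\theta_1|\le1/10$ and $|\theta_2|\le1/9$. This factor has modulus less than $1/4$, so both iterations converge.

If $f(x)f'(x)\ne0$, let $\Psi_x$ be the holomorphic germ with

$$\Psi_x(0)=x,\qquad f(\Psi_x(u))=e^uf(x),$$

and let $R(x)$ be its radius of convergence. On the disc of convergence,

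$$\Psi_x'=N(\Psi_x),\qquad \Psi_x''/\Psi_x'=\sigma(\Psi_x),\qquad R(\Psi_x(u))\ge R(x)-|u| .$$

In area estimates we ignore the finitely many zeros of $ff'$.

**Lemma 2.4** (i) $\nu\{R\le r\}\le2\pi dr^2$.

(ii) For each $\varepsilon\in(0,1)$ there is $R_0(\varepsilon)$, independent of $f$ and $d$, with the following property. If $R(x)\ge R_0$ and $x$ is not safe, then for some $s\in[0,1/2]$,

$$|\sigma(\Psi_x(u))-s|\le\varepsilon\qquad\text{for }|u|\le R(x)/R_0 .$$

**Proof.** (i) If $R(x)\le r$, then $\Psi_x$ has a singular point $u_1$ with $|u_1|=R(x)$. Along the radius to $u_1$, it tends to a critical point $\zeta$ with $f(\zeta)=e^{u_1}f(x)$. So $x$ is the endpoint of a lift of $\lambda\mapsto e^{-\lambda u_1}f(\zeta)$, $0\le\lambda\le1$, that starts at $\zeta$ and meets no further critical point. Given $\zeta$ and $u_1$, the number of such lifts is at most the local degree of $f$ at $\zeta$. These degrees sum to at most $2d$. Since $\nu$ is area in the coordinate $\log f$, the area formula gives (i).

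(ii) Take any sequence of polynomials and points with $R=R(x)\to\infty$, and write $\Psi=\Psi_x$. If $\Psi(u)=\Psi(u')$ with $|u|,|u'|<R/4$, then $u'-u\in2\pi i\mathbb Z$. Moreover, $u'-u$ is a period of $\Psi$, by uniqueness of local inverses. Let $k$ be the least positive integer with $2\pi k<R/2$ and $\Psi(2\pi ik)=\Psi(0)$, or $\infty$ if there is none. After passing to a subsequence, $k\to\infty$ or $k$ is constant.

In the first case $\Psi$ is univalent on discs whose radii tend to infinity. Bieberbach's inequality gives $\sigma(x)\to0$.

In the second case $\Psi(u)=\psi(e^{u/k})$, with $\psi$ univalent on annuli exhausting $\mathbb C\setminus\{0\}$. By Koebe's theorem, a subsequence of $(\psi-\psi(1))/\psi'(1)$ converges to a univalent function on $\mathbb C\setminus\{0\}$, hence to $w-1$ or $1-1/w$. The polynomial $f$ has winding number $k>0$ along the Jordan curves $\psi(\{|w|=\rho\})$, so these are positively oriented. The limit is therefore $w-1$, and $\sigma(x)\to1/k$. If $k=1$, then $f$ is univalent inside these curves, so $\psi$ extends over $0$ and the convergence holds on compact subsets of $\mathbb C$. Since $f'(\psi(w))=f(x)/\psi'(w)$, the point $x$ is then eventually safe.

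Hence there is $R_1$ such that $R(x)\ge R_1$ implies $|\sigma(x)|\le2$ and, unless $x$ is safe, $\operatorname{dist}(\sigma(x),[0,1/2])\le\varepsilon/2$. If $R(x)\ge2R_1$, the Schwarz lemma on $|u|<R(x)/2$ gives $|\sigma(\Psi_x(u))-\sigma(x)|\le8|u|/R(x)$. Take $R_0=\max(2R_1,16/\varepsilon)$. ∎

Next we study nonconstant solutions, in complex time, of

$$Z'=-f(Z).\qquad\text{With } h=f'(Z),\text{ we have }\quad Z''/Z'=-h,\quad h'=-(ff'')(Z). \tag{6}$$

Let $X$ be the set of $\theta\in\mathbb R/2\pi\mathbb Z$ for which the real flow $\dot z=-e^{i\theta}f(z)$ has a trajectory going from $\infty$ to $\infty$ in finite time. It is invariant under $\theta\mapsto\theta+\pi$, and

$$\#X\le d^2. \tag{7}$$

Indeed, for $d\ge3$ these trajectories are saddle connections of the form $dz/f$, whose only zero is $\infty$. A meromorphic 1-form on the sphere with one zero and $k\ge2$ poles has at most $k(k-1)/2$ saddle connections [14, Corollary 2.6, with $g=0$ and $n=1$]. If $d=2$ or $f$ has only one distinct zero, (7) follows from the residue theorem, because $e^{i\theta}$ times the travel time is $\pm2\pi i$ times a sum of residues of $1/f$.

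**Lemma 2.5** Let $Z$ be a nonconstant solution of (6).

(i) If $Z$ is holomorphic on $U(t_0,\rho)$, then $|h'(t_0)|\le Cd/\rho^2$.

(ii) Suppose that $Z$ continues along $[t_0,t_*)$ and tends to $\infty$ at $t_*$. If $\operatorname{dist}(\arg(t_*-t_0),X)\ge\delta$ with $0<\delta\le1$, then $Z$ is holomorphic on $U(t_0,|t_*-t_0|\sin\delta)$.

(iii) Suppose that $Z$ is holomorphic and $|bh|\le\eta\le1/8$ on $\bar U(t_0,2|b|)$. Then $Z(t_0)-bf(Z(t_0))=Z(t_1)$ for some $t_1$ with $|t_1-t_0-b|\le6\eta|b|$.

**Proof.** (i) Take $t_0=0$. By a limiting argument we may assume holomorphy on the closed disc. For a zero $\alpha$ of $f$, put $v=\log(Z-\alpha)$. Then $v'=-f(Z)/(Z-\alpha)$ never vanishes and is a function of $Z$. The sum of $v''$ over all zeros is $-h'$, so it suffices to bound $\rho^2|v''(0)|$.

We rescale in the manner of Zalcman [17]. Assume $v''\not\equiv0$, and let $\tau$ maximize $(\rho-|t|)^2|v''(t)|$. Denote the maximum by $4M^2$. The function $V(\xi)=v(\tau+\xi/\sqrt{v''(\tau)})$ satisfies $V''(0)=1$ and $|V''|\le4$ on $U(0,M)$. By the Schwarz lemma, $|V''-1|\le1/2$ on $U(0,M/10)$. By (F), $V'$ is injective there, and $|V'(0)|\ge M/20$ because $V'$ omits $0$.

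On $U(0,M/60)$ we then have $|V'-V'(0)|\le M/40$. By (F), the image of this disc under $V$ contains $U(V(0),M^2/2400)$. If $M^2>4800\pi$, some $\xi\ne0$ in the disc has $V(\xi)=V(0)+2\pi i$. The corresponding values of $Z$ agree, so $V'(\xi)=V'(0)$, a contradiction. Thus $\rho^2|v''(0)|\le4M^2\le C$.

(ii) Near $\infty$ we can write $\int_z^\infty d\zeta/f(\zeta)=\chi(z)^{d-1}$ with a local coordinate $\chi$. Hence $Z(t)=\chi^{-1}((t-t_*)^{1/(d-1)})$ near $t_*$. Consider the open sector with vertex $t_*$, axis through $t_0$ and half-angle $\delta$. This branch continues along every ray of the sector for all time, since none of their directions lies in $X$. So it is holomorphic on the sector, which contains the stated disc.

(iii) By (6), $|Z'/Z'(t_0)-1|\le e^{2\eta}-1\le3\eta$ on the disc. Therefore
$$t\mapsto t_0+b-\int_{t_0}^t\big(Z'(\tau)/Z'(t_0)-1\big)\,d\tau$$
is a contraction of the disc into itself. Its fixed point is the required $t_1$. ∎

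**Lemma 2.6** There are absolute constants $\varepsilon_0\in(0,1/10)$ and $J_0$ with the following property. Let $J\ge J_0$ be an integer and $s\in[0,1/2]$. Suppose that $R(x)>10\log J$ and $|\sigma(\Psi_x(u))-s|\le\varepsilon_0$ for $|u|\le10\log J$. Normalize $f$ so that $f'(x)=p:=1/(1-s)$, and let $Z(1)=x$. Then:

(i) $Z$ is holomorphic and $|th(t)|\le3$ on $\Omega=\{|\arg t|\le1,\ 1/2\le|t|\le10J\}$;

(ii) $|\varphi(x)f'(x)-\kappa|\le10^{-3}$, where $\kappa\in[1,e]$ depends only on $s$ and $a$;

(iii) $z_J=Z(t_J)$, where $t_J\in\Omega$ and $|t_J-J\varphi(x)|\le C\log J$.

**Proof.** We have $Z=\Psi_x(u(t))$, where $u'=-h$ and $u(1)=0$. Also $(1/h)'=1-\sigma(Z)$. Join $1$ to $t\in\Omega$ by the path $t^\lambda$, $0\le\lambda\le1$, whose length is at most $C|t|$. As long as $|u|\le10\log J$, integration gives $|1/h-t/p|\le C\varepsilon_0|t|$, and so

$$|th(t)-p|\le C\varepsilon_0. \tag{8}$$

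This yields $|u|\le3|\log t|<10\log J$. Hence the continuation reaches all of $\Omega$, and (i) holds.

Put $\tilde Z=(Z-x)/Z'(1)$. A substep with weight $b$ sends $Z(t)$ to $Z(t')$ when $\tilde Z(t')=\tilde Z(t)+b\tilde Z'(t)$. Consider first the model $h=p/t$, for which $\tilde Z=\int_1^t\tau^{-p}d\tau$. If $t\ge1$ and $0<b\le t/p$, the equation has a simple real solution $t'\in[t+b,et]$, because $\int_1^e\tau^{-p}d\tau\ge1/p$.

The Newton step has $t=1$ and $b=1/p$, and gives $t_0\in[1,e]$. The subsequent weight is $\kappa/p$, where $\kappa=1-a+at_0\in[1,t_0]$. So all model substeps are defined, and $t_j\ge1+j/2$.

Fix a large absolute $j_0$. By (8), $\tilde Z$ approaches the model on compact sets as $\varepsilon_0\to0$, uniformly for $(p,a)\in[1,2]\times[0,1]$. By Rouché's theorem, for small $\varepsilon_0$ and large $J_0$ the true values $t_0,\dots,t_{j_0}$ and $\varphi f'(x)$ are within $10^{-3}$ of the model values. This proves (ii).

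For $j_0\le j<J$, induction with (i) and Lemma 2.5(iii) gives
$$|t_{j+1}-t_j-\varphi|\le C/|t_j|\le10^{-3},\qquad |\arg t_j|\le1/10,\qquad j/3\le|t_j|\le C+3j .$$
Summation proves (iii). ∎

Fix a sufficiently large absolute $C_1\ge20R_0(\varepsilon_0)$. For an integer $J\ge C_1d^4$, let $\mathcal B_J$ be the set of $x$ that are not safe and satisfy

$$R(x)\ge C_1\log J,\qquad \operatorname{dist}(\arg\varphi(x),X)\le2J^{-1/4}.$$

These conditions do not depend on the normalization of $f$. By Lemma 2.4(ii), if $x$ is not safe and $R(x)\ge C_1\log J$, then Lemma 2.6 applies, with the same $s$, at all points $\Psi_x(u)$ with $|u|\le3$.

**Lemma 2.7** Let $J\ge C_1d^4$.

(i) If $R(x)\ge C_1\log J$ and $x\notin\mathcal B_J$, then $x\notin E$.

(ii) For measurable $G\subset\mathcal B_J$, put $G^+=\{\Psi_x(u):x\in G,\ |u|<1\}$. Then

$$\nu(G)\le Cd^2J^{-1/4}\nu(G^+),\qquad |G|\le Cd^2J^{-1/4}|G^+| .$$

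**Proof.** (i) We may assume that $x$ is not safe. Use the notation of Lemma 2.6 and put $\delta=J^{-1/4}$.

First, $Z$ extends to the sector $|\arg((t-1)/\varphi)|<\delta$. Otherwise it tends to $\infty$ at a point $t_*$ of some ray of this sector. Lemma 2.6(i) gives $|t_*-1|\ge9J$. Then Lemma 2.5(ii) and (i) give $|h'(1)|\le Cd/(J\delta)^2$. This is impossible for large $C_1$, since $|h'(1)|=p^2|1-\sigma(x)|\ge1/4$.

For every point $t$ of
$$\Sigma=\{|\arg(t/\varphi)|\le\delta/2,\ |t|\ge J/10\},$$
the sector contains $U(t,\delta|t|/4)$. Lemma 2.5(i) therefore gives

$$|h'(t)|=|(ff'')(Z(t))|\le Cd\sqrt J/|t|^2\qquad(t\in\Sigma). \tag{9}$$

On the inner arc of $\Sigma$ we have $|h|\le30/J$. Radial integration of (9) shows that $|\varphi h|\le CdJ^{-1/2}\le\delta/60$ throughout $\Sigma$.

We claim that, for all $j\ge J$,

$$z_j=Z(t_j),\qquad |t_j-j\varphi|\le\delta j|\varphi|/10. \tag{10}$$

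For $j=J$ this follows from Lemma 2.6(iii). If (10) holds for $j$, then $\bar U(t_j,2|\varphi|)\subset\Sigma$, and Lemma 2.5(iii) gives it for $j+1$.

By (9) and connectedness, $Z(t)$ tends to a zero $\alpha$ of $ff''$ as $t\to\infty$ in $\Sigma$. Since $Z'\to-f(\alpha)$ while $Z$ stays bounded, $f(\alpha)=0$. By (10), $z_j\to\alpha$.

(ii) Let $w\in G^+$. Apply Lemma 2.6(ii) at the points $\Psi_w(u)$, $|u|\le2$, and use Cauchy's estimate. The derivative of $\log(\varphi f')(\Psi_w(u))$ then has modulus at most $1/100$ for $|u|<1$. The derivative of $\log f'(\Psi_w(u))$ is $1-\sigma$. Hence $\arg\varphi(\Psi_w(u))$ is monotone on each vertical chord of the unit disc, with speed between $1/4$ and $5/4$. By (7),

$$|\{|u|<1:\Psi_w(u)\in\mathcal B_J\}|\le Cd^2J^{-1/4}. \tag{11}$$

For fixed $|u|<1$, the map $x\mapsto\Psi_x(-u)$ sends $G$ injectively into $G^+$. It preserves $\nu$, since it multiplies $f$ by a constant. Its derivative is $\Psi_x'(-u)/\Psi_x'(0)$, which has modulus between $1/e$ and $e$. Integrate (11) over $w\in G^+$, with respect to $\nu$ or area, and apply Fubini's theorem. ∎

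**Proof of Theorem 2.1.** If $R(x)=\infty$ for some $x$, Picard's theorem shows that $f$ is a constant multiple of $(z-\alpha)^d$. Direct calculation then gives $z_j-\alpha=\lambda_j(x-\alpha)$ with $\lambda_j\downarrow0$, so $E=\{\alpha\}$. We may thus assume that $R$ is finite everywhere.

For $k\ge C\log d$, apply Lemma 2.7 with $J=\lfloor e^{k/C_1}\rfloor$ to $G=E\cap\{k\le R<k+1\}$. Here $G^+\subset\{R\le k+2\}$, so Lemma 2.4(i) gives $\nu(G)\le Cd^3k^2e^{-k/(4C_1)}$. Summing over $k$, we obtain

$$\nu(E\cap\{R\ge r\})\le e^{-cr}\qquad(r\ge C\log d). \tag{12}$$

Together with Lemma 2.4(i), this proves the first assertion.

Assume (A₂). For $|z|>1$ we have $\operatorname{Re}(zL(z))\ge d/2$, so $|N(z)|\le2|z|/d$. Since $\Psi_x'=N(\Psi_x)$, it follows that $R(x)\ge\frac d2\log|x|$ for $|x|>1$. By (12), for $k\ge C\log d$ the part of $E$ in $\{k\le\frac d2\log|x|<k+1\}$ has area at most $4d^{-2}e^{4(k+1)/d-ck}$. For large $d$ these areas sum to at most $C/d^2$. The remaining annulus has area at most $C(\log d)/d$. ∎

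The next lemma shows that a short Newton step usually forces $R$ to be large.

**Lemma 2.8** Fix $K\ge1$ and put $m=e^{K\sqrt{\log d}}$. If $d$ is sufficiently large in terms of $K$, then for every $f$ of degree $d$ the set

$$Y=\{x\in[-2,2)^2:\ |L(x)|\ge m,\ R(x)\le m^{1/8}\}$$

has area at most $Ce^{-cK^2}$.

**Proof.** Write $I(G)=\int_G|L|\,dA$. Let $kB$ be the concentric dilate of a disc or square $B$, let $\ell(Q)$ be the side of a square $Q$, and let $Q_\ell(y)$ be the dyadic square of side $\ell$ containing $y$.

*Step 1: doubling discs.* Call a disc $B$ *doubling* if $I(4B)\le500\,I(B)$. Let such a disc have radius $r$, and put $M=I(B)/|B|$. The argument principle on circles of radii between $3r$ and $4r$ shows that $3B$ contains at most $CrM$ zeros.

Write $L=L_1+L_2$, where $L_1=\sum_{\alpha\in3B}(z-\alpha)^{-1}$. Then $L_2$ is holomorphic on $3B$ and $\int_{3B}|L_2|\,dA\le Cr^2M$. Hence $|L_2|+r|L_2'|\le CM$ on $2B$. Estimating $L_1$ term by term, we obtain, for $G\subset B$ and $|\xi|\le r$,

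$$I(G)\le CrM|G|^{1/2},\qquad \int_B|L(z+\xi)-L(z)|\,dA\le Cr^2M(|\xi|/r)^{1/2}.$$

By the first bound, $|L|\ge M/2$ on a subset of $B$ of area at least $cr^2$. By the second, the function
$$y\mapsto\sum_{\text{dyadic }\ell\le r/2}(r/\ell)^{1/4}\ell^{-2}\int_{Q_\ell(y)}|L-L(y)|\,dA$$
has integral at most $Cr^2M$ over $B$. Markov's inequality gives a set $H(B)\subset B$ of area at least $cr^2$ on which

$$|L(y)|\ge M/2,\qquad \ell^{-2}\int_{Q_\ell(y)}|L-L(y)|\,dA\le CM(\ell/r)^{1/4}\quad(\ell\le r/2). \tag{13}$$

*Step 2: flat squares.* Call a dyadic square $Q$ *flat* if $\int_Q|L-b|\,dA\le|b||Q|/100$ for some $b\ne0$. The concentric disc $B_Q$ of radius $\ell(Q)/8$ is then doubling. By (13), there is an absolute $\beta\in(0,1/2)$ such that, for any doubling disc $B$ of radius $r$, all dyadic squares of side at most $\beta r$ that meet $H(B)$ are flat.

Let $\mathcal W$ consist of the flat squares whose parents are not flat. If $W,W'\in\mathcal W$ and $H(B_W)$ meets $H(B_{W'})$, then $W$ and $W'$ have comparable sides. Otherwise the parent of the smaller would be flat. So the sets $H(B_W)$ have bounded overlap, and for every square $S$,

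$$\sum_{W\in\mathcal W,\ W\subset S}|W|\le C|S|. \tag{14}$$

*Step 3: points of $Y$ are seldom near flat squares.* Put $\theta=e^{-K^2}$. Let $\mathcal V$ consist of the maximal dyadic squares $V$ of side at most $1$ with $|Y\cap V|\le\theta|V|$. Put $Y'=Y\setminus\bigcup\mathcal V$, so that $|Y\setminus Y'|\le16\theta$. We use the $n=\lfloor(\log m)/6\rfloor$ scales $r=4^{-j}$, $0\le j<n$. All of them exceed $m^{-1/4}$.

Let $P$ be flat, with side one of these scales $r$. Use the notation of Step 1 for $B=B_P$, and put $T(x)=\sum_{\alpha\in3B}|x-\alpha|^{-2}$. After removing discs of radius $r/d$ about the zeros, the integral of $T$ over $2B$ is at most $CrM\log d$. Hence $T\le Mm^{2/3}$ on $2B$ outside a set of area $o(r^2)$, uniformly as $d\to\infty$.

Suppose that $x\in\frac32B$ satisfies this inequality and $|L(x)|\ge\max(M/4,m)$. Put $\rho=\frac14(m^{2/3}|L(x)|)^{-1/2}$, so that $\rho\le m^{-5/6}$. No zero lies in $U(x,2\rho)$. On $U(x,\rho)$ we have $|L'|\le Cm^{2/3}|L(x)|$, and thus $|L-L(x)|\le|L(x)|/2$. Applying (F) to $\log f$ gives $R(x)\ge m^{1/6}/8$. So $x\notin Y$.

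Apart from area $o(r^2)$, then, $Y\cap\frac32B$ lies in $\{|L|<M/4\}$. By (13), $P$ contains a dyadic square of side $\beta'r$ in which $Y$ has density at most $\theta$, where $\beta'>0$ depends only on $K$. Thus $P$ meets some $V\in\mathcal V$ with $\ell(V)\ge\beta'r$.

Call the scale $r$ *quiet* for $x$ if no flat square of side $r$ meets $U(x,3r)$. If $r$ is not quiet for $x\in Y'$, then $x$ lies outside such a $V$ but within $5r$ of it. For each $V$ these points have area at most $C_Kr\ell(V)$, where $C_K$ depends only on $K$. Sum over $r\le\ell(V)/\beta'$ and over the disjoint squares $V$ near $[-2,2)^2$. The integral over $Y'$ of the number of non-quiet scales is then bounded in terms of $K$. So, outside a subset of area $o(1)$, each point of $Y'$ has at least $3n/4$ quiet scales.

*Step 4: decay at quiet scales.* Put $\varepsilon=n/(80\log d)$. For large $d$, this number is small and exceeds $m^{-1/4}$. For a dyadic square $Q$, define

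$$\Theta(Q)=\frac1{\ell(Q)}\sum\ell(W),$$

where the sum is over $W\in\mathcal W$ with $W\subset9Q$ and $\beta\varepsilon\ell(Q)/2\le\ell(W)\le\ell(Q)$. We claim that if $r$ is quiet for $x$ and $\Theta(Q_r(x))\le\beta/250$, then

$$I(U(x,r))\le e^{-1/(20\varepsilon)}I(U(x,4r)). \tag{15}$$

With $W$ ranging over the squares counted in $\Theta(Q_r(x))$, put

$$\varrho(z)=\max\Big\{\varepsilon r,\ \max_W\Big(\frac{4\ell(W)}\beta-\frac{\operatorname{dist}(z,W)}{10}\Big)\Big\},\qquad B^z=U(z,\varrho(z)).$$

The function $\varrho$ is $\frac1{10}$-Lipschitz and at most $r/10$.

No disc $B^z$ with $|z-x|\le2r$ is doubling. Indeed, a doubling $B^z$ meets a flat square with side in $(\beta\varrho(z)/2,\beta\varrho(z)]$. The ancestor of side $r$ of that square is not flat, so the square lies in some $W\in\mathcal W$ of side less than $r$. This $W$ is counted in $\Theta(Q_r(x))$. The definition of $\varrho$ then gives $\varrho(z)\ge2\varrho(z)-\varrho(z)/10$, which is absurd.

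The disc $4B^z$ is covered by at most $250$ discs $B^w$ with $w\in4B^z$. So, if $|z-x|\le2r$, one of them has $I(B^w)\ge2I(B^z)$. Start at any $w_0\in U(x,r)$ and repeat this choice. Since $I(U(x,4r))$ is finite, we reach a first point $w_k$ with $|w_k-x|>2r$.

Every segment $[w_i,w_{i+1}]$ with $\varrho(w_i)>\varepsilon r$ lies within $56\ell(W)/\beta$ of one of the squares $W$. Under $z\mapsto|z-x|$, these segments cover a length of at most $114\sum\ell(W)/\beta<r/2$. All other segments have length at most $4\varepsilon r$. Hence $k\ge1/(8\varepsilon)$, and
$$I(U(w_0,\varepsilon r))\le2^{-1/(8\varepsilon)}I(U(x,4r)).$$
Covering $U(x,r)$ by $C\varepsilon^{-2}$ such discs proves (15).

*Step 5: counting scales.* For $x\in Y'$ and the smallest scale $r$, we have $I(U(x,r))\ge m\theta r^2/4\ge1$. Also $I(U(x,4))\le8\pi d\le d^2$. So (15) holds at no more than $40\varepsilon\log d=n/2$ scales. By Steps 3 and 4, outside a set of area $o(1)$, all points of $Y'$ satisfy

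$$\sum_{Q\ni x,\ \ell(Q)\le1}\Theta(Q)\ge\beta n/1000. \tag{16}$$

Each $W$ is counted by boundedly many squares $Q$ of each side at most $2\ell(W)/(\beta\varepsilon)$. By (14), for every dyadic square $S$,
$$\sum_{Q\subset S}\Theta(Q)|Q|\le\Lambda|S|,\qquad\Lambda=C/\varepsilon .$$
We finish with the John–Nirenberg stopping argument. Descend from $S$, and stop when the accumulated sum of $\Theta$ first exceeds $2\Lambda$. The sum is then at most $3\Lambda$, and the stopping squares cover at most half of $S$. Repeating this in their children shows that (16) holds on a subset of $[-2,2)^2$ of area at most $Ce^{-c\varepsilon n}\le Ce^{-cK^2}$. Adding $16\theta+o(1)$ completes the proof. ∎

**Proof of Theorem 2.2.** The set in the statement is contained in the union of
$$Y,\qquad E\setminus U(0,1),\qquad E\cap\{R\ge m^{1/8},\ |L|\ge1\}.$$
The last two sets have area $o(1)$, by Theorem 2.1 and (12). Lemma 2.8 gives the upper bound. The lower bound is proved in Example 3.2. ∎

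**Proof of Theorem 2.3.** Take $J=q$. Discard $Y$ and $G=\mathcal B_q\cap U(0,2)\cap\{|N|\le1\}$. Since $G^+\subset U(0,5)$, Lemma 2.7(ii) gives $|G|\le Cd^{-1/4}$. Each remaining $x_0$ has $R(x_0)>m^{1/8}\ge C_1\log q$.

If $x_0$ is safe, then (4) fails at once and (5) is clear. Otherwise use the notation in the proof of Lemma 2.7(i), and put $\Sigma_n=\Sigma\cap\{|t|\ge2^nq/10\}$. Let $\lambda\varphi$ be the sum of the weights used since $z_0$. We claim that, until (4) fails, the current point is $Z(t)$ with
$$|t-\lambda\varphi|\le\delta\lambda|\varphi|/10 .$$

At $x_1$ this is (10). In cycle $n\ge1$ we have $\lambda\ge2^{n-1}q$, so the disc required in Lemma 2.5(iii) lies in $\Sigma_n$. By (9), $h$ varies by at most $Cd\,2^{-n}q^{-1/2}$ on $\Sigma_n$. Thus (4) implies $|2^n\varphi h|\le Cdq^{-1/2}\le\delta/60$ there. The claim follows by induction.

On $\Sigma_n$, (9) also gives $|(ff'')(Z)|\le\frac12\,4^{-n}|f'(x_0)|^2$. This inequality does not depend on the normalization of $f$, and for monic $f$ we have $|f'(x_0)|\le3^{d-1}d$. So the connected set $Z(\Sigma_n)$ is covered by discs of radius $3\cdot2^{-n/(d-1)}$ about the $2d-2$ zeros of $ff''$. Its closure contains a zero of $f$. This proves (5) up to and including the first failure of (4), and proves convergence if (4) never fails.

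Suppose that (4) first fails at $x_n=Z(\tau)$. Then $|\tau h(\tau)|\ge\sqrt q/30$. By (9),
$$|1-\sigma(x_n)|=|h'(\tau)|/|h(\tau)|^2\le Cd/\sqrt q,$$
and $|h-h(\tau)|\le|h(\tau)|/2$ on $U(\tau,\delta|\tau|/20)$. Applying (F) to $\log f(Z)$ gives $R(x_n)\ge cq^{1/4}$. By Lemma 2.4(ii), $x_n$ is safe. Hence (2) converges from $x_n$, and (5) persists. ∎

**Remark 2.9** If the zeros are simple and $x_0\notin E$, then $x_1=z_q$ is safe for all large $q$, so (2) converges. The Newton substep has error $O(|x_n-\alpha|^2)$, and every further substep gains a factor $O(|x_n-\alpha|)$. The order is therefore at least $q+2$. For the unmodified method (2), we give no bound on the required $q$. We make no claim about systems, and we do not know whether the factor $\log^2d$ in Theorem 2.1 can be removed.

## 3. Examples

**Example 3.1** Let $g(\xi)=\xi-1+3\xi^2-2\xi^3$. Then $g(0)=-1$, $g(1)=1$ and $g'(0)=g'(1)=1$. The map $\xi\mapsto\xi-g(\xi)$ sends each of the discs $\bar U(0,1/10)$ and $\bar U(1,1/10)$ into the interior of the other.

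By continuity there is an absolute $\varepsilon_1>0$ with the following property. Let $\tilde g$ be holomorphic with $|\tilde g-g|\le\varepsilon_1$ on $U(0,2)$, and let $|x|<\varepsilon_1$. Then $|\tilde g(x)/\tilde g'(x)|\le2$, and for every $a\in[0,1]$, iteration (3) for $\tilde g$ alternates between the two discs. We call $U(0,\varepsilon_1)$ the *trap*.

Take $f(z)=g(M(z^k-1))$ with a large absolute $M$. If $\omega^k=1$ and $z=\omega(1+\xi/(Mk))$, then $f(z)=g(\xi)+O(1/M)$ for $|\xi|<2$. This gives $k$ disjoint traps, each of $\nu$-measure at least $c$. Multiplying by at most two nearly constant linear factors covers every degree $d\ge3$. Hence $\sup_f\nu(E)\ge cd$, and the first bound in Theorem 2.1 is sharp up to the factor $\log^2d$.

**Example 3.2** We prove the lower bound in Theorem 2.2. First we show that, for $0<\varepsilon\le1/4$ and large $n$, there is a polynomial $s$ with

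$$\deg s\le ne^{C_2/\varepsilon},\qquad |s(z)\mp1|\le e^{-3n}\quad\text{for }|z|\le2,\ \pm\operatorname{Re}z\ge\varepsilon/2, \tag{17}$$

where $C_2$ is absolute.

Consider the function equal to $\operatorname{erf}(2\sqrt n\sin(2\pi z/\varepsilon))$ for $|\operatorname{Re}z|<\varepsilon/4$, and to $\pm1$ for $\pm\operatorname{Re}z>\varepsilon/4$. Its jumps at $\pm\varepsilon/4+iy$ have modulus at most $\exp(-4n\cosh^2(2\pi y/\varepsilon))$. Subtracting the Cauchy integrals of the jumps gives an entire function $s_0$. At distance $\rho$ from the two lines, these integrals are at most $C\varepsilon e^{-4n}/\rho$.

So $|s_0\mp1|\le Ce^{-4n}$ on the sets in (17). The mean value inequality for the subharmonic function $|s_0|^{1/2}$ gives $|s_0|\le\exp(ne^{C/\varepsilon})$ on $\bar U(0,4)$. A Taylor polynomial of $s_0$ now satisfies (17).

For large $d$, choose

$$n=\lceil3K\sqrt{\log d}\,\rceil,\qquad \varepsilon=3C_2n/\log d,\qquad \lambda=(1-\varepsilon)/\sqrt2 .$$

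The maps $S_\pm(z)=\pm1/\sqrt2+i\lambda z$ send the rectangle $\Pi=\{|\operatorname{Re}z|\le\sqrt2,\ |\operatorname{Im}z|\le1\}$ into $\Pi\cap\{\pm\operatorname{Re}z\ge\varepsilon/\sqrt2\}$. The polynomial
$$P(z)=\frac{z-s(z)/\sqrt2}{i\lambda}$$
is within $8^{-n}$ of $S_\pm^{-1}$ on the sets in (17). Since $1/\lambda\le2$ and $4^{-n}\le\varepsilon/5$, induction gives

$$|P^{\circ n}(S(\zeta))-\zeta|\le4^{-n}\qquad(\zeta\in\Pi)$$

for each of the $2^n$ compositions $S$ of $n$ maps $S_\pm$. Put

$$f_0=g(2P^{\circ n}),\qquad f(z)=f_0(z)+(z/4)^d .$$

Then $\deg f_0\le3n^nd^{1/3}\le\sqrt d$. Since $|f_0|\le C$ on a disc of radius $2^{-n}$ in $\Pi$, we have
$$|f_0(z)|\le C(2^{n+1}|z|)^{\sqrt d}<(|z|/4)^d\qquad(|z|\ge8).$$
So $f$ has degree $d$, and its zeros lie in $U(0,8)$.

In each coordinate $z=S(\xi/2)$, $|\xi|<2$, the polynomial $f$ is within $\varepsilon_1$ of $g$. This gives $2^n$ disjoint traps, of total area at least
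$$c(1-\varepsilon)^{2n}\ge ce^{-4\varepsilon n}\ge e^{-CK^2}.$$
On these traps, $|f/f'|\le\lambda^n\le e^{-K\sqrt{\log d}}$. The polynomial $f(8z)$ satisfies (A₂) and gives the required lower bound.

**Example 3.3** Let $f(z)=z^d-1$ and $a\le1/2$. Fix $\rho<1$. For large $d$ and $0<|x|\le\rho$, we have $|z_0|\ge3$ and $|\varphi(x)|\ge1$. Hence $|z_{j+1}|\ge2|z_j|$ for all $j$, and $U(0,\rho)\subset E$. Together with Theorem 2.1, this shows that for $a\le1/2$ the supremum of $|E|$ under (A₂) tends to $\pi$ as $d\to\infty$.

**Example 3.4** Let polynomials $f_d$ satisfy (A₁) and (A₂), with $d\to\infty$. Suppose that their normalized zero-counting measures converge weakly to $\mu$, and that the Cauchy transform $\hat\mu(x)=\int(x-\alpha)^{-1}d\mu(\alpha)$ is nonzero almost everywhere.

Then $f_d'/(d\,f_d)\to\hat\mu$ in $L^1_{\rm loc}$. So $|N|\le d^{-2/3}$ on $U(0,1)$ outside a set of area $o(1)$. Theorem 2.1 gives
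$$|E|\le Cd^{-1/3}\log^2d+o(1)\longrightarrow0 .$$
The hypothesis on $\hat\mu$ holds whenever $\mu$ is supported on the real line, and also for the uniform distribution on the unit disc. In these cases the total area of the failing initial points, in the whole plane, tends to zero.
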